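\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\HB}{\mathcal{HB}}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\isort}{\mathit{isort}}
\newcommand{\ins}{\mathit{insert}}
\newcommand{\snoc}{\mathit{snoc}}
\newcommand{\half}{\mathit{half}}
\newcommand{\sw}{\mathit{sw}}
\newcommand{\eql}{\mathit{eq}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\disp}{\mathrm{disp}}
\newcommand{\nil}{[\,]}

\title{Exactness and efficiency of logic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
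A logic program is exact when its least Herbrand model equals its
specification. Drabent has argued, by examples, that insisting on exactness
leads to slower programs than approximate specifications do. We ask whether
the specification itself forces the loss, and prove lower bounds on the length
of SLD-derivations that hold for all exact definite programs over the specified
predicates. Every exact program for the predicates of insertion sort is
quadratic on some family of lists on which the textbook program is linear. For
membership in a duplicate-free list the cost grows from linear to exponential.

For list reversal the best cost of an exact program is $2^{\Theta(n)}$,
$n^{\Theta(\log n)}$, $\Theta(n^2)$ or $\Theta(n\log n)$, according to which of
four classes of polymorphic list predicates may be specified along with it.
With no other predicate the cost is exponential, while an approximate
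specification of the same single predicate permits $n+1$ steps.
\end{abstract}

\section{Introduction}

This paper is about how much efficiency a logic programmer gives up by fixing
in advance the exact relations that a program is to define.

In the approach of Drabent \cite{Dra16}, a specification is a set of ground
atoms, and normally it describes all the predicates of a program. An
\emph{approximate} specification consists of two such sets: the atoms that must
be computed, and those that may be. One of the arguments given there for
approximate specifications is efficiency. The usual programs for list
concatenation and for insertion into a sorted list succeed on some ill-typed
arguments. Repairing this means adding checks, and the checks take time
\cite[Sect.\,3 and 7.2]{Dra16}.

Such an argument compares two particular programs. It leaves open that a
cleverer programmer could meet the exact specification at little or no extra
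cost. So we ask: \emph{given a specification, how fast can a program be that
defines exactly the specified relations?} The clauses are unrestricted. They
may use any function symbols, local variables, nondeterminism and mutual
recursion. Only the predicates and their meanings are fixed. This restriction
is essential, and we discuss it in Sect.\,\ref{sec:remarks}.

We first consider two textbook programs that are inexact only because they do
not check types. Comparisons of integers are available as built-ins. For the
insertion sort example of \cite{Dra16}, each exact program needs $\Omega(n^2)$
steps on some family of lists that the textbook program sorts in $O(n)$ steps
(Th.\,\ref{th:sort}). For membership in a duplicate-free list of integers, each
exact program needs $2^{\Omega(n)}$ steps (Th.\,\ref{th:member}).

Then we turn to list reversal, and allow the specification to contain any
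finite number of helper predicates from a given class. The helpers are
polymorphic: they may equate list elements, but do not inspect them. The best
possible cost, in the worst case over lists of length $n$, is as follows
(Th.\,\ref{th:rev}).
\begin{center}
\begin{tabular}{lll}
\hline
class of helpers & some members & best exact program\\
\hline
none, or sparse & list, same length, member, last & $2^{\Theta(n)}$\\
aligned & the above, suffix & $n^{\Theta(\log n)}$\\
narrow & the above, select, adding a last element & $\Theta(n^2)$\\
order-preserving & append, split, select, sublist & $\Theta(n\log n)$\\
\hline
\end{tabular}
\end{center}
Each lower bound holds for all choices of helpers from the class, and is
attained for some choice. In contrast, an approximate specification of reversal
alone admits a program that takes $n+1$ steps. The quadratic bound is a case of
a general one. With narrow helpers, an exact program for any polymorphic
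predicate that permutes a list of distinct elements pays for the total distance
by which the elements move (Th.\,\ref{th:disp}).

It has long been known that some relations cannot be defined without auxiliary
predicates. We know of no earlier superlinear lower bounds for all the programs
that do define a given family of relations. Sect.\,\ref{sec:related} describes
the closest work.

\paragraph{Preliminaries}
We use the terminology of \cite{Apt97}. The alphabet contains the list
constructors and infinitely many constants, among them the integers. The
Herbrand base is $\HB$, and $\M_P$ is the least Herbrand model of $P$.

The size of a clause is the number of occurrences of variables, function symbols
and predicate symbols in it. A \emph{program} is a set of definite clauses of
bounded size. Throughout, $c\geq1$ is a bound on the clause size of the program
under consideration. Infinite programs are admitted only in order to treat
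built-ins as sets of facts. We write $S_{\rm ar}$ for the set of true ground
atoms for the comparisons $>$, $\leq$, $\neq$ of integers. Apart from these
facts, every program that we construct is finite.

A \emph{list} is a term $[t_1,\ldots,t_n]$ with $n\geq0$. Concatenation is
written $k*l$, and the reverse of $l$ is $l^R$. Positions are counted from the
end: $t_i$ is at \emph{height} $n+1-i$. The \emph{$j$-suffix} of a list is its
suffix of length $j$. Logarithms are binary, and $0\log0=0$.

\paragraph{Organization of the paper}
Sect.\,\ref{sec:exact} defines the cost measure and gives the basic tool for
lower bounds. Sect.\,\ref{sec:types} treats sorting and membership, and
Sect.\,\ref{sec:rev} treats reversal. Related work, remarks and conclusions
follow. The two longer proofs are in the appendix.

\section{Exact programs and their cost}
\label{sec:exact}

We first recall specifications and define the cost of an atom. Then we show how
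to derive, from one step of a computation, other steps that the program must
also allow.

A \textbf{specification} is a set $S\subseteq\HB$. A program $P$ is
\textbf{fully correct} w.r.t.\ an approximate specification
$S_{\it compl},S_{\it corr}$ when
$S_{\it compl}\subseteq\M_P\subseteq S_{\it corr}$ \cite{Dra16}. A
\emph{proof tree} for $P$ is a finite tree of ground atoms in which each node,
with its children, forms a ground instance of a clause of $P$. Its \emph{size}
is the number of its nodes.

\begin{definition}
A program $P$ is \textbf{exact} for $S$ when $\M_P=S$. For $A\in\M_P$, we write
$\cost_P(A)$ for the least size of a proof tree with root $A$.
\end{definition}

A successful SLD-derivation with $t$ steps, for an atomic query, yields a proof
tree of size $t$ for each ground instance of its answer. So a lower bound on
$\cost_P(A)$ applies to every derivation that produces $A$, whatever the mode,
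the selection rule and the pruning. Our upper bounds are on the size of the
whole LD-tree, that is, the SLD-tree under the Prolog selection rule.

If $P$ is exact for $S$, then $S$ is a model of $P$, and all nodes of its proof
trees are in $S$. The lower bounds combine this with the fact that a clause
inspects only a bounded part of its arguments. Given a ground instance $C\theta$
of a clause $C$, call a term \textbf{visible} if it is $t\theta$ for some subterm
$t$ of $C$. There are at most $c$ visible terms. A map on ground terms is applied
to an atom by applying it to each argument.

\begin{lemma}[Replacement]
\label{lem:repl}
Let $P$ be exact for $S$, and let $C\theta=(H\gets B_1,\ldots,B_r)$ be a ground
instance of a clause of $P$. Let $\varphi$ be a map on ground terms such that
\begin{equation}
\label{eq:hom}
\varphi(f(t_1,\ldots,t_k))=f(\varphi(t_1),\ldots,\varphi(t_k))\qquad(k\geq0)
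\end{equation}
whenever $f(t_1,\ldots,t_k)$ and $t_1,\ldots,t_k$ are all visible. If
$\varphi(B_1),\ldots,\varphi(B_r)\in S$ then $\varphi(H)\in S$.
\end{lemma}

\begin{proof}
Put $X\theta'=\varphi(X\theta)$ for each variable $X$ of $C$. By induction,
$t\theta'=\varphi(t\theta)$ for each subterm $t$ of $C$. So
$\varphi(H)\gets\varphi(B_1),\ldots,\varphi(B_r)$ is $C\theta'$, which is true
in $S$.
\end{proof}

We will define such maps recursively, by stating what they do at some
\emph{exceptional} terms and letting (\ref{eq:hom}) hold at all others. The lemma
applies if each exceptional term is invisible, or is a list with an invisible
first element. Two maps are used repeatedly. Let $z$ be a constant and $I$ a set
of heights.
\begin{itemize}
\item The exceptional terms of $\varphi^z_I$ are the lists $[t|s]$ whose length
is in $I$. Such a list is sent to $[z|\varphi^z_I(s)]$. So the map writes $z$ at
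the heights from $I$ in every list.
\item For $I\subseteq\{1,\ldots,\lambda\}$, the exceptional terms of
$\varphi^z_{I,\lambda}$ are the lists of length $\lambda$. In such a list it
writes $z$ at the heights from $I$, and is applied to each of the other elements.
So it overwrites the lists of length at least $\lambda$, and acts elementwise on
shorter lists.
\end{itemize}

In our specifications each predicate has fixed \emph{list arguments}, which are
lists in all specified atoms. The \textbf{length} $\len(A)$ of a specified atom
is the length of its longest list argument, or $0$ if it has none.

\begin{definition}
\label{def:poly}
An \textbf{integer specification} is one in which all elements of list
arguments, and all other arguments, are integers.

A \textbf{pattern} is an atom whose list arguments are lists of variables, and
whose other arguments are variables. A \textbf{polymorphic specification} is
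given by a possibly infinite set of patterns for each of finitely many
predicates. It consists of all the ground instances of these patterns.
\end{definition}

\begin{lemma}
\label{lem:suffix}
Let $P$ be exact for an integer or a polymorphic specification $S$, and let $H$
be a node of a proof tree.
\begin{enumerate}
\item If $j\geq1$ and a list argument of $H$ has length at least $j+c$, then its
$j$-suffix is a suffix of a list argument of a child of $H$.
\item The subtree rooted at $H$ has size at least $\len(H)/c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among the suffixes of lengths $j,\ldots,j+c$ there is an invisible one, say $s$.
Suppose that $s$ is not a suffix of a list argument of any child. Let $\varphi$
have the single exceptional term $s$, with $\varphi(s)=0$. It acts elementwise on
the list arguments of the children. So it leaves the children unchanged in the
integer case, and sends them to instances of the same patterns in the polymorphic
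case. But $\varphi(H)$ has a non-list as a list argument, contrary to
Lemma~\ref{lem:repl}. This proves (1).

By (1), a node of length $N>c$ has a child of length at least $N-c$. Now (2)
follows by induction.
\end{proof}

\section{Checking types}
\label{sec:types}

This section considers two standard programs which, given well-typed input, use
only well-typed atoms. Their extra answers are due to omitted checks. In neither
case can the checks be made cheap by rewriting the clauses.

\subsection{Insertion sort}

We take the exact specification from \cite[Sect.\,7.2]{Dra16}. Let $S_{\rm sort}$
consist of $S_{\rm ar}$, the atoms $\isort(k,l)$ where $l$ is the sorted
permutation of a list $k$ of integers, and the atoms $\ins(x,k,l)$ where $k,l$
are sorted lists of integers and $l$ is a permutation of $[x|k]$.

\begin{example}
\label{ex:isort}
The textbook program \cite{SS94} is
\[
\begin{array}{l}
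\isort(\nil,\nil).\qquad
\isort([X|K],M)\gets\isort(K,L),\ \ins(X,L,M).\\[2pt]
\ins(X,\nil,[X]).\qquad
\ins(X,[Y|L],[X,Y|L])\gets X\leq Y.\\[2pt]
\ins(X,[Y|L],[Y|M])\gets X>Y,\ \ins(X,L,M).
\end{array}
\]
It computes all of $S_{\rm sort}$, and also some atoms with ill-typed input, such
as $\ins(0,[2,1],[0,2,1])$. It becomes exact when its last three clauses are
replaced by
\[
\begin{array}{l}
\ins(X,\nil,[X])\gets X\leq X.\\[2pt]
\ins(X,[Y|L],[X,Y|L])\gets X\leq Y,\ \ins(Y,L,[Y|L]).\\[2pt]
\ins(X,[Y|L],[Y,Z|M])\gets X>Y,\ \ins(X,L,[Z|M]),\ Y\leq Z.
\end{array}
\]
The first program sorts a list in a number of steps linear in its length plus
its number of inversions. The second always takes $\Theta(n^2)$ steps. Other
exact programs can do better on some inputs. For instance, the clause
$\isort([X|K],[X,Y|L])\gets\isort(K,[Y|L]),\,X\leq Y$ is true in $S_{\rm sort}$,
and adding it gives sorted lists proof trees of linear size.
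\end{example}

No collection of such shortcuts restores the behaviour of the textbook program.
For a multiple $n$ of $d$, consider the list made of decreasing blocks of
length $d$,
\[
l_{d,n}=[\,d,\ldots,1,\ \ 2d,\ldots,d+1,\ \ \ldots,\ \ n,\ldots,n-d+1\,].
\]
The textbook program sorts it with an LD-tree of size $O(dn)$.

\begin{theorem}[Sorting]
\label{th:sort}
Let $P$ be exact for $S_{\rm sort}$, and let $d=6c$. For each positive multiple
$n$ of $d$,
\[
\cost_P(\,\isort(l_{d,n},[1,\ldots,n])\,)\ \geq\ 2(n/d)^2 .
\]
\end{theorem}

\begin{proof}
Take a proof tree for this atom, and let $s_j$ be the $j$-suffix of $l_{d,n}$.
For $j\geq2$ the list $s_j$ is not sorted. So in a specified atom it can be a
suffix only of the first argument of $\isort$. Say that a node \emph{holds} $j$
if it is an $\isort$-atom whose first argument ends with $s_j$. By
Lemma~\ref{lem:suffix}, a node which holds $j$ and has length at least $j+c$ has
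a child which holds $j$. Descending from the root we thus find a path through
nodes $v_n,v_{n-3c},\ldots,v_{3c}$, in this order, such that $v_j$ holds $j$ and
has length less than $j+c$, and all nodes from $v_{j+3c}$ to $v_j$ hold $j$.

Let $j=3c+di$, where $0\leq i<n/d$. Then $s_{j+3c}=b*s_j$, where $b$ is the
larger half of a block. We claim that some node of the path, from $v_{j+3c}$ up
to but excluding $v_j$, has a child off the path of length at least $j-c$.

Suppose not. Each of these nodes has length at least $j$. By
Lemma~\ref{lem:suffix}, the $(j-c)$-suffix of its second argument is a suffix of
an argument of the next node of the path. This suffix is sorted and $s_{j-c}$ is
not, so that argument is the second one. Hence the second arguments of
$v_{j+3c}$ and $v_j$ have the same $(j-c)$-suffix.

Let $x$ be the $c$-th largest element of $b$. In the lists of $v_{j+3c}$ fewer
than $j-c$ elements are greater than or equal to $x$: there are $j-3c$ from the
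later blocks, $c$ from $b$, and fewer than $c$ others. So the common suffix
contains $c$ distinct elements of $b$. But $v_j$ contains fewer than $c$ elements
of $b$, as $s_j$ contains none. This proves the claim.

By Lemma~\ref{lem:suffix}, the subtree of the child provided by the claim has
size at least $(j-c)/c=6i+2$. The subtrees obtained for distinct $i$ are
disjoint. With $q=n/d$, their total size is at least $3q^2-q\geq2q^2$.
\end{proof}

\subsection{Lists without duplicates}

Sets are often represented by duplicate-free lists. Let $S_{\rm set}$ consist of
$S_{\rm ar}$ and the atoms $m(x,l)$, where $l$ is a list of distinct integers and
$x$ is an element of $l$.

\begin{example}
\label{ex:member}
The usual clauses $m(X,[X|L])$ and $m(X,[Y|L])\gets m(X,L)$, together with the
built-ins, are fully correct w.r.t.\ $S_{\rm set},S'_{\rm set}$, where
\[
S'_{\rm set}=S_{\rm ar}\cup
\{\,m(x,l)\in\HB\mid\text{if $l$ is a list then $x$ is its element}\,\}.
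\]
For a ground query with a list of length $n$, the LD-tree has size $O(n)$. The
following program is exact for $S_{\rm set}$, and its LD-tree for such a query
has size $O(2^n)$.
\[
\begin{array}{l}
m(X,[X])\gets X\leq X.\\[2pt]
m(X,[X,Y|L])\gets X\neq Y,\ m(X,[X|L]),\ m(Y,[Y|L]).\\[2pt]
m(X,[Y|L])\gets X\neq Y,\ m(X,L),\ m(Y,[Y|L]).
\end{array}
\]
\end{example}

\begin{theorem}[Membership]
\label{th:member}
If $P$ is exact for $S_{\rm set}$, then $\cost_P(A)=2^{\Omega(n)}$ for all
$m$-atoms $A\in S_{\rm set}$ of length $n$.
\end{theorem}

\begin{proof}
Let $T(n)$ be the least size of a proof tree whose root has length at least $n$.
Let $n\geq c+3$, and take a tree of size $T(n)$ with a root $H=m(x,l)$ of length
$N\geq n$. By minimality, all children of $H$ have length less than $N$. We show
that two of them have length at least $N-c$. Then $T(n)\geq2T(n-c)$, and the
theorem follows.

Suppose there is at most one such child. If it exists, let it be $m(x',l')$;
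otherwise ignore the conditions on $x'$ and $l'$ below. Choose
$\lambda\in\{N-c,\ldots,N\}$ which is not the length of a visible list. As $l'$
is shorter than $l$, some element $z$ of $l$ does not occur in $l'$. As
$\lambda\geq3$, there is a height $i\leq\lambda$ at which $l$ does not have $z$
and $l'$ does not have $x'$.

The map $\varphi^z_{\{i\},\lambda}$ changes no child, except possibly
$m(x',l')$. That child stays in $S_{\rm set}$. But in the image of $l$ the
integer $z$ occurs twice, contrary to Lemma~\ref{lem:repl}.
\end{proof}

\section{List reversal}
\label{sec:rev}

We now study how the cost depends on which predicates are specified. We begin
with the specifications and the main theorem. Then we give the programs, and
finally the lower bounds.

\subsection{Specifications}

Let $S_{\rm rev}=\{\,\rev(l,l^R)\mid l\text{ is a ground list}\,\}$. It is
polymorphic, with patterns $\rev([X_1,\ldots,X_n],[X_n,\ldots,X_1])$. A
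specification for correctness in the style of \cite{Dra16} is
\[
S'_{\rm rev}=\{\,\rev(k,l)\in\HB\mid\text{if $k$ is a list then }l=k^R\,\}.
\]

\begin{example}
\label{ex:approx}
The familiar accumulator can be kept in the atoms that
$S_{\rm rev},S'_{\rm rev}$ leave open. Let $a$ be a binary function symbol.
\[
\begin{array}{ll}
\rev(\nil,\nil).&\rev([X|K],R)\gets\rev(a(K,[X]),R).\\[2pt]
\rev(a(\nil,R),R).\qquad&\rev(a([X|K],L),R)\gets\rev(a(K,[X|L]),R).
\end{array}
\]
The least Herbrand model consists of $S_{\rm rev}$ and the ground atoms
$\rev(a([t_1,\ldots,t_n],u),[t_n,\ldots,t_1|u])$. So the program is fully correct
w.r.t.\ $S_{\rm rev},S'_{\rm rev}$. It reverses a list of length $n$
deterministically in $n+1$ steps.
\end{example}

For exact programs we consider polymorphic specifications that consist of
$S_{\rm rev}$ and specifications of other predicates, called \textbf{helpers}. We
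classify helpers by the way they move elements.

In a pattern, a variable occurrence inside a list has the height of its position.
An occurrence as a non-list argument has height $\infty$. An occurrence is
\emph{tied} if its variable has another occurrence, and \emph{displaced} if its
variable has an occurrence at a different height. A variable \emph{crosses} $j$
if it has an occurrence of height at most $j$ and one of height greater than $j$.

\begin{definition}
\label{def:classes}
A predicate of a polymorphic specification is
\begin{itemize}
\item \textbf{sparse} if, for some $k$, each of its patterns has at most $k$ tied
occurrences;
\item \textbf{aligned} if, for some $k$, each of its patterns has at most $k$
displaced occurrences;
\item \textbf{narrow} if, for some $k$, in each of its patterns each $j$ is
crossed by at most $k$ variables;
\item \textbf{order-preserving} if in each of its patterns no variable occurs
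twice in one list, and the variables common to any two lists occur in them in
the same order.
\end{itemize}
\end{definition}

Sparse predicates are aligned, and aligned ones are narrow. Any relation between
the lengths of lists is sparse, and so is list membership. The suffix relation
is aligned. Deleting or inserting one element is narrow, since it changes the
other heights by at most one. Concatenation, the sublist and subsequence
relations, and the relation of the program SPLIT of \cite{Dra16} are
order-preserving.

\begin{theorem}[Reversal]
\label{th:rev}
Let $P$ be exact for a polymorphic specification $S$ consisting of $S_{\rm rev}$
and helpers. For ground lists $l$ of length $n$, $\cost_P(\rev(l,l^R))$ is
\begin{enumerate}
\item $2^{\Omega(n)}$, if all helpers are sparse;
\item $n^{\Omega(\log n)}$, if all helpers are aligned;
\item $\Omega(n^2)$, if all helpers are narrow and the elements of $l$ are
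distinct;
\item $\Omega(n\log n)$, if all helpers are order-preserving and the elements of
$l$ are distinct.
\end{enumerate}
The constants depend on $P$ and the helpers. Conversely, in each case there are
helpers from the class and an exact program whose LD-tree for $\rev(l,R)$ has
size, respectively, $2^{O(n)}$, $n^{O(\log n)}$, $O(n^2)$ and $O(n\log n)$. In
case (1) no helper is needed.
\end{theorem}

\subsection{Exact programs}
\label{sec:upper}

The next four examples prove the upper bounds. In each of them the clauses are
true in the specification, so the program is correct by Clark's condition
\cite{Cla79}. Completeness follows by induction on list length, first for the
helpers and then for $\rev$. In the LD-tree for $\rev(l,R)$ every call succeeds
at most once, so the costs of consecutive calls add up. We write $t(n)$ for the
largest size of this tree over lists $l$ of length at most $n$. Instantiating $R$
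does not enlarge the tree.

\begin{example}[No helpers]
\label{ex:none}
Fix $b\geq1$, and let $\bar X,\bar Y,\bar Z$ be disjoint sequences of $b$
distinct variables. Take as facts the patterns of $\rev$ of length less than
$2b$, and add
\[
\rev([\bar X,\bar Z|K],[\bar Y|R])\gets
\rev([\bar Z|K],[\bar Y|U]),\ \rev(U,W),\ \rev([\bar X|W],R).
\]
Let the input be $x*w*y$, with $x$ and $y$ of length $b$. The three calls produce
$y^R*w^R$, then $w$, and then $w^R*x^R$. We have $t(n)\leq3t(n-b)+O(1)$, so
$t(n)=O(3^{n/b})$. For $b=1$ this is the relational form of an old recursion for
reversal, usually attributed to Ashcroft (see \cite{Man74}).
\end{example}

\begin{example}[Aligned helpers]
\label{ex:aligned}
Let $\eql(k,l)$ hold for lists of equal length, and let $\half(k,l)$ hold for
lists where the length of $l$ is half that of $k$, rounded down. Let
$\sw(v,\,u*s,\,s,\,s',\,u*s')$ hold for lists where $u$ is as long as $v$, and
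$s$ is as long as $s'$. So $\sw$ swaps a suffix for another of the same length.
No occurrence in these patterns is displaced.
\[
\begin{array}{l}
\eql(\nil,\nil).\qquad\eql([X|K],[Y|L])\gets\eql(K,L).\\[2pt]
\half(\nil,\nil).\qquad\half([X],\nil).\qquad
\half([X,Y|K],[Z|L])\gets\half(K,L).\\[2pt]
\sw(\nil,S,S,T,T)\gets\eql(S,T).\qquad
\sw([Y|C],[X|K],S,T,[X|L])\gets\sw(C,K,S,T,L).\\[4pt]
\rev(\nil,\nil).\qquad\rev([X],[X]).\\[2pt]
\rev([X,Z|K],[Y|R])\gets
\begin{array}[t]{l}
\half([Z|K],C),\ \sw(C,[Z|K],S,[X|S_2],K_1),\\
\rev(S,[Y|S_1]),\ \rev(S_1,S_2),\ \rev(K_1,K_2),\\
\sw(S_2,K_2,[X|U],V,R),\ \rev(U,U_1),\ \rev([X|U_1],V).
\end{array}
\end{array}
\]
Write the input of the last clause as $[x]*u*s*[y]$, with $u$ of length
$\lfloor(n-1)/2\rfloor$. The body forces $S_2=s$, $K_1=u*[x]*s$,
$K_2=s^R*[x]*u^R$, $V=u^R*[x]$ and $R=s^R*u^R*[x]$, as required. One recursive
call has length $n-1$, and the other four have length at most $\lceil n/2\rceil$.
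So $t(n)\leq t(n-1)+4t(\lceil n/2\rceil)+O(n)$. Hence
$t(n)\leq4n\,t(\lceil n/2\rceil)+O(n^2)$, and $t(n)=n^{O(\log n)}$.
\end{example}

\begin{example}[A narrow helper]
\label{ex:narrow}
Let $\snoc(k,x,k*[x])$ hold for each list $k$. In its patterns each $j$ is
crossed by at most two variables. Naive reverse is exact, and has $t(n)=O(n^2)$.
\[
\begin{array}{ll}
\snoc(\nil,X,[X]).\qquad&\snoc([Y|K],X,[Y|L])\gets\snoc(K,X,L).\\[2pt]
\rev(\nil,\nil).&\rev([X|K],R)\gets\rev(K,L),\ \snoc(L,X,R).
\end{array}
\]
\end{example}

\begin{example}[An order-preserving helper]
\label{ex:split}
Let $s(l,l_1,l_2)$ hold when $l_1$ and $l_2$ list the odd-numbered and the
even-numbered elements of $l$. The first line below is the program SPLIT, proved
correct and complete for this relation in \cite{Dra16}.
\[
\begin{array}{l}
s(\nil,\nil,\nil).\qquad s([X|K],[X|A],B)\gets s(K,B,A).\\[4pt]
\rev(\nil,\nil).\qquad\rev([X],[X]).\\[2pt]
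\rev([X,Y|K],R)\gets
\begin{array}[t]{l}
s(K,A,B),\ s(W,B,A),\\
\rev([X|A],A'),\ \rev([Y|B],B'),\ s(R,B',A').
\end{array}\\[2pt]
\rev([X,Y|K],R)\gets
\begin{array}[t]{l}
s(K,[Z|A],B),\ s(W,A,B),\\
\rev([X,Z|A],A'),\ \rev([Y|B],B'),\ s(R,A',B').
\end{array}
\end{array}
\]
The first two body atoms succeed exactly when $K$ has even length in the first
recursive clause for $\rev$, and odd length in the second. The two halves are
then reversed and interleaved in the appropriate order. So
$t(n)\leq t(\lceil n/2\rceil)+t(\lfloor n/2\rfloor)+O(n)$, and
$t(n)=O(n\log n)$.
\end{example}

\subsection{Superpolynomial lower bounds}

A $\rev$-atom of length $N$ pairs height $i$ with height $N+1-i$. A single
shorter $\rev$-atom pairs the heights differently, and sparse or aligned helpers
cannot make up the difference.

\begin{proof}[Proof of Th.\,\ref{th:rev}(1) and (2)]
Let $k$ be a constant as in Df.\,\ref{def:classes}, common to all helpers. Let
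$T(n)$ be the least size of a proof tree whose root is a $\rev$-atom of length
at least $n$. Let $n$ be large relative to $c$ and $k$. Take a tree of size
$T(n)$ with such a root $H$, of length $N$. By minimality, each $\rev$-child of
$H$ has length less than $N$. For each helper child fix a pattern of which it is
an instance. Let $z\neq\nil$ be a constant that does not occur in the tree.

Suppose that one of our two maps overwrites both lists of a $\rev$-node of length
$M$ at a set $I\subseteq\{1,\ldots,M\}$ of heights. The result is in $S$ iff $I$
is closed under $i\mapsto M+1-i$. In particular, for $M<N$ the set
$\{i,M+1-i\}$ preserves truth at length $M$, and destroys it at length $N$.

(1) We show that two $\rev$-children have length at least $N-c$, which gives
$T(n)\geq2T(n-c)$. Suppose there is at most one. Let $M$ be its length, or
$M=N-1$ if there is none. Choose $\lambda\in\{N-c,\ldots,N\}$ which is not the
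length of a visible list. The patterns of the helper children have tied
occurrences at no more than $ck$ heights. So there is an $i$ with
$c\leq i\leq N-c$ such that $I=\{i,M+1-i\}$ avoids these heights. Note that
$I\subseteq\{1,\ldots,\lambda\}$.

Apply $\varphi^z_{I,\lambda}$. Each helper child remains an instance of its
pattern, as only untied occurrences are overwritten. Each $\rev$-child has length
$M$ or length less than $\lambda$, so it stays in $S$. The image of $H$ is not in
$S$. This contradicts Lemma~\ref{lem:repl}.

(2) Call a height \emph{forbidden} if it is the length of a visible list, or the
height of a displaced occurrence in the pattern of a helper child. At most
$K=c+ck$ heights are forbidden. If $I$ contains none of them, then
Lemma~\ref{lem:repl} applies to $\varphi^z_I$. Moreover the helper children stay
in $S$, since each variable is overwritten at all of its occurrences or at none.

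Some $\rev$-child $B$ has length $M\geq N-K$. Otherwise take $I=\{i\}$, where
$i\in\{N-K,\ldots,N\}$ is not forbidden. Then all children stay in $S$, while $H$
does not, as $i\neq N+1-i$.

Some other $\rev$-child has length at least $N/3$. Otherwise take
$I=\{i,M+1-i\}$, where $N/3\leq i\leq N/2$ and neither member is forbidden. Both
members are at least $N/3$, so the map acts elementwise on the lists of all
$\rev$-children but $B$. Again all children stay in $S$, and $H$ does not.

So $T(n)\geq T(n-K)+T(\lceil n/3\rceil)$ for large $n$. Expanding the first term
repeatedly, and using that $T$ is nondecreasing, we get
$T(n)\geq\lfloor n/(2K)\rfloor\,T(\lceil n/6\rceil)$. We iterate this while the
argument is at least $\sqrt n$. There are $\Omega(\log n)$ iterations, each
contributing a factor $\Omega(\sqrt n)$. Hence $T(n)=n^{\Omega(\log n)}$.
\end{proof}

As $b$ in Ex.\,\ref{ex:none} is arbitrary, there is no fastest exact program for
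$S_{\rm rev}$: each one is beaten by another by an exponential factor. The proof
also shows that the detour through unspecified atoms in Ex.\,\ref{ex:approx}
cannot be avoided.

\begin{corollary}
\label{cor:detour}
Let $P$ be fully correct w.r.t.\ $S_{\rm rev},S'_{\rm rev}$. A proof tree whose
nodes are all in $S_{\rm rev}$, and whose root has length $n$, has size
$2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
Repeat the proof of case (1) for such trees. If the images of the children are in
$S_{\rm rev}\subseteq\M_P$, then the image of $H$ is in
$\M_P\subseteq S'_{\rm rev}$. Its first argument is a list, so it is in
$S_{\rm rev}$. This is the only use of exactness in that proof.
\end{proof}

\subsection{Polynomial lower bounds}

The quadratic bound is not specific to reversal. Call a predicate \textbf{even}
if, in each of its patterns, all the lists have the same length. Any polymorphic
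predicate that relates a list to some of its permutations is even.

\begin{definition}
Let $S$ be polymorphic, $A\in S$ and $j\geq1$. For a pattern $G$ with
$A=G\sigma$, count the distinct terms $X\sigma$ such that $X$ crosses $j$ in $G$.
Let $w_j(A)$ be the least such number over all choices of $G$. The
\textbf{displacement} of $A$ is
\[
\disp(A)=\sum_{1\leq j<\len(A)}w_j(A).
\]
\end{definition}

\begin{theorem}[Displacement]
\label{th:disp}
Let $P$ be exact for a polymorphic specification $S$ in which each predicate is
even or narrow. There is an $\varepsilon>0$ such that
$\cost_P(A)\geq\varepsilon\cdot\disp(A)$ for all $A\in S$.
\end{theorem}

The proof is in Appendix~\ref{app:disp}. Suppose that in each pattern of $p$ the
second list is a permutation of the first, and that $A=p(k,l)\in S$ where $k$ has
distinct elements. Then the pattern of $A$ is unique up to renaming. So
$\disp(A)$ is the sum, over the elements, of the distance between their positions
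in $k$ and in $l$. For reversal this is $\lfloor n^2/2\rfloor$, which proves
Th.\,\ref{th:rev}(3). Likewise, exact programs with narrow helpers need
$\Omega(n^2)$ steps in the worst case for the perfect shuffle, for arbitrary
rotations, and for the general permutation relation.

Order-preserving helpers can move many elements far at linear cost, so a
different argument is needed for them. Each element is traced through the body of
a clause. Two elements that take the same route through such helpers keep their
order, so most routes that avoid $\rev$ must be long.
Appendix~\ref{app:nlogn} derives Th.\,\ref{th:rev}(4) from this.

\section{Related work}
\label{sec:related}

\paragraph{Approximate specifications}
Separate specifications for correctness and completeness are advocated in
\cite{DM05,Dra16}, and are used to construct a program in \cite{Dra18}. The
alternative of adding type checks, so that a program defines just the intended
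relation, is discussed by Apt \cite{Apt95} and Naish \cite{Nai96}. Drabent
\cite{Dra16} objects that the resulting programs are inefficient. For his sorting
example, Th.\,\ref{th:sort} extends the objection from one repaired program to
all exact programs over the same predicates.

\paragraph{Auxiliary predicates}
The use of additional predicates to obtain finite axiomatizations goes back to
Kleene \cite{Kle52}. The need for hidden functions in algebraic specifications is
studied in \cite{TWW82,BT87}, and the need for invented predicates in inductive
logic programming in \cite{Sta95}. The question in that work is whether a finite
definition exists. Lemma~\ref{lem:repl} is a form of the observation usual in such
proofs, that finitely many axioms see only a bounded part of a term. Here we apply
it where definitions do exist, and bound the cost of all of them.

\paragraph{Lower bounds}
Our cost measure is essentially Shapiro's length complexity \cite{Sha84}. Lower
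bounds are known for all programs of a restricted language, for instance Colson's
for primitive recursion \cite{Col91} and Pippenger's for pure Lisp \cite{Pip97}.
There the means of programming are restricted, and here the meanings of the
procedures are. Counting what passes each cut of a list, as in
Th.\,\ref{th:disp}, follows the idea of Hennie's crossing sequences
\cite{Hen65}. The observation that elements with the same route keep their order
is familiar from sorting in networks of queues \cite{Tar72}.

\section{Remarks}
\label{sec:remarks}

\paragraph{The role of the predicates}
Our lower bounds are properties of whole specifications, and not of single
relations. Reversal has an exact linear program once the ternary accumulator
relation is specified as a helper. That relation is polymorphic, but it is
neither even, nor narrow, nor order-preserving. Similarly, specifying
non-membership makes the test for duplicates quadratic. In general any program is
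exact for its own least Herbrand model. The theorems concern the programmer who
writes the specification first.

\paragraph{Two kinds of gain}
In Sect.\,\ref{sec:types} the fast programs never use an atom outside
$S_{\it compl}$ to prove an atom of $S_{\it compl}$. Their completeness can be
proved by the method of \cite{Dra16} with $S_{\it compl}$ itself. The gain comes
only from not having to reject the other atoms. For reversal, by
Cor.\,\ref{cor:detour}, a fast derivation has to pass through
$S_{\it corr}\setminus S_{\it compl}$. There these atoms do the work of an
auxiliary predicate.

\paragraph{The cost measure}
We count resolution steps, so the lower bounds hold even if unification is free.
They concern definite programs, without negation or meta-logical built-ins, and
they do not cover tabling. For instance, the program of Ex.\,\ref{ex:none}
reverses only $O(n^2)$ distinct lists during one computation.

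\paragraph{Future work}
The classes of Df.\,\ref{def:classes} are not exhaustive, and
Th.\,\ref{th:rev} does not give the best cost for each individual set of helpers.
It would be of interest to know which costs occur, and whether the cost can be
computed for helpers defined by concatenation of lists. Another task is to find
the corresponding bounds for tabled execution.

\section{Conclusions}

We have shown that an exact specification, by fixing the predicates and their
meanings, can force every definite program that meets it to be slow. For
insertion sort the loss is a linear factor on some nearly sorted inputs. For
membership in duplicate-free lists, and for reversal without helpers, it is
exponential. For reversal we determined the best cost over each of four classes
of helpers. In all three examples an approximate specification of the same
predicates removes the loss. This gives a quantitative form to the view of
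\cite{Dra16} that choosing the exact relations is already a design decision.

\appendix
\section{Proofs}

Here we prove Th.\,\ref{th:disp} and Th.\,\ref{th:rev}(4). A \emph{cell} is a
nonempty ground list. Its \emph{content} is its first element, and its
\emph{height} is its length. The cells of an atom are the nonempty suffixes of
its list arguments.

\subsection{Even and narrow predicates}
\label{app:disp}

Fix a proof tree with root $A$, and a number $j\geq1$. Call a node \emph{tall} if
its length exceeds $j$.

\begin{lemma}
\label{lem:width}
Let $H$ be a node with tall children $B_1,\ldots,B_r$ $(r\geq0)$.
\begin{enumerate}
\item $w_j(H)\leq c+w_j(B_1)+\cdots+w_j(B_r)$.
\item If $r=1$, and both $H$ and $B_1$ have even predicates and lengths greater
than $j+c$, then $w_j(H)\leq w_j(B_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a pattern for each child, one attaining $w_j$ if the child is tall. Let $E_0$
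be the set of values of the variables that cross $j$ in the patterns of the tall
children. So $|E_0|\leq\sum_iw_j(B_i)$. For the terms $t$ occurring in the clause
instance at $H$, choose distinct new constants $t^*$.

In each case we give a set $E$ and a map $\varphi$ to which
Lemma~\ref{lem:repl} applies. Say that $\varphi$ \emph{marks} an atom if it
replaces by $t^*$ each element $t\notin E$ of height at most $j$ in the list
arguments, and replaces every other element or non-list argument $t$ by
$\varphi(t)$. A marked atom remains an instance of a pattern, provided that all
the variables crossing $j$ in that pattern have values in $E$.

For (1), let $E$ consist of $E_0$ and the visible terms. The exceptional terms
are the cells $[t|s]$ in the clause instance with height at most $j$ and
$t\notin E$. Such a cell is sent to $[t^*|\varphi(s)]$. The map marks $H$ and all
its children. In a child that is not tall, a variable crossing $j$ is a non-list
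argument, so its value is visible. Hence all children stay in $S$.

For (2), let $E=E_0$. Choose $\lambda\in\{j+1,\ldots,j+c+1\}$ which is not the
length of a visible list. The exceptional terms are the lists of length $\lambda$
in the clause instance. In such a list $\varphi$ replaces each element
$t\notin E$ of height at most $j$ by $t^*$, and each other element $t$ by
$\varphi(t)$. All list arguments of $H$ and $B_1$ have length at least $\lambda$,
so these two atoms are marked. On the list arguments of the other children
$\varphi$ acts elementwise. Again all children stay in $S$.

In both cases Lemma~\ref{lem:repl} shows that $\varphi(H)$ is an instance of some
pattern $G$. Replacing each $t^*$ by $t$ turns $\varphi(H)$ back into $H$, so
$H=G\sigma$ for some $\sigma$. Let $X$ cross $j$ in $G$, and let $t=X\sigma$. At
an occurrence of $X$ of height greater than $j$, the atom $\varphi(H)$ has
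$\varphi(t)$. If $t\notin E$, then at an occurrence of height at most $j$ it has
$t^*$. This is impossible, since $\varphi$ preserves the main symbol of a term and
so $\varphi(t)\neq t^*$. Thus $t\in E$, and $w_j(H)\leq|E|$.
\end{proof}

\begin{proof}[Proof of Th.\,\ref{th:disp}]
Let $k$ be a constant as in Df.\,\ref{def:classes}, common to the narrow
predicates, and let $W=\max(k,c^2)$. Call a node \emph{simple} if its predicate is
narrow or its length is at most $j+c$. For a simple node $w_j\leq W$, because in
the latter case its pattern has at most $c^2$ occurrences of height greater
than~$j$.

Let $b_j(H)$ be the number of nodes in the subtree of $H$ whose length is in
$\{j+1,\ldots,j+c\}$. By Lemma~\ref{lem:suffix}, a node of length greater than
$j+c$ has a tall child. So $b_j(H)\geq1$ for each tall $H$. We show by induction
that each tall $H$ satisfies
\begin{equation}
\label{eq:ind}
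w_j(H)+c\ \leq\ (W+2c)\,b_j(H).
\end{equation}
Let $B_1,\ldots,B_r$ be the tall children of $H$. If $r\geq2$, then
Lemma~\ref{lem:width}(1) gives $w_j(H)+c\leq\sum_i(w_j(B_i)+c)$, and the induction
hypothesis applies. If $r=1$ and neither $H$ nor $B_1$ is simple, then
Lemma~\ref{lem:width}(2) and the induction hypothesis apply. In the remaining
cases $r=0$, or $H$ is simple, or its only tall child is simple. Then
$w_j(H)\leq W+c$, and (\ref{eq:ind}) follows from $b_j(H)\geq1$.

Now sum (\ref{eq:ind}) for $H=A$ over $1\leq j<\len(A)$. Each node is counted in
$b_j(A)$ for at most $c$ values of $j$. So $\disp(A)$ is at most $c(W+2c)$ times
the size of the tree.
\end{proof}

\subsection{Order-preserving helpers}
\label{app:nlogn}

For $A\in S_{\rm rev}$ let $\mu(A)$ be the number of distinct elements of its
lists. Th.\,\ref{th:rev}(4) is a special case of the following.

\begin{lemma}
Let $P$ and $S$ be as in Th.\,\ref{th:rev}, with all helpers order-preserving.
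There is an $\varepsilon>0$ such that each proof tree with a root
$H\in S_{\rm rev}$ has size at least $\varepsilon\,\mu(H)\log\mu(H)$.
\end{lemma}

\begin{proof}
Let $f(x)=x\log(x/(c+1))$; it is increasing for $x\geq c+1$. Choose $m^*\geq2$ and
$\gamma>0$, depending only on $c$, such that for all $m\geq m^*$
\begin{equation}
\label{eq:const}
\begin{gathered}
m-c-1\geq\max(m/2,\,c+1),\qquad f(\tfrac32(m-c-1))\geq m\log m,\\
f(m-c-1)\geq m\log m-\gamma m.
\end{gathered}
\end{equation}
Let $L=c^3$, and let $\varepsilon$ be the least of $1/(m^*\log m^*)$,
$1/(2L\log(2L))$ and $1/(8\gamma L)$.

Suppose the lemma fails, and take a smallest tree that violates it. Let its root
be $H=\rev(l,r)$, of length $N$, and let $m=\mu(H)$. Then $m\geq m^*$. The
subtrees of the $\rev$-children satisfy the bound. So no $\rev$-child has all the
elements of $l$ among the elements of its lists.

\emph{Links.} Fix a pattern for each child. Suppose a variable occurs in two list
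arguments of the pattern of a child $B$, at height $h$ in argument $a$ and at
height $h'$ in argument $a'$. Then we draw a \emph{link}, labelled $(B,a,a')$,
from the $h$-suffix of argument $a$ of $B$ to the $h'$-suffix of argument $a'$. We
do this for both orders of $a,a'$. Linked cells have the same content. There are
at most $L$ labels. A child $B$ has at most $c^2\len(B)$ links, which by
Lemma~\ref{lem:suffix} is at most $L$ times the size of its subtree.

\emph{Routes.} Let $t$ be an invisible element of $l$, occurring at height $h$. We
claim that a path of links leads from the $h$-suffix of $l$ to the
$(N+1-h)$-suffix of $r$. Let $Z$ be the set of cells reachable from the former;
all of them have content $t$. Let $z$ be a new constant, and let $\varphi$ have
the exceptional terms $[t|s]\in Z$, with $\varphi([t|s])=[z|\varphi(s)]$.

Consider a variable of the pattern of a child. If its value is not $t$, then none
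of its occurrences is overwritten. If its value is $t$, then it is not a non-list
argument, as $t$ is invisible. Its occurrences are then pairwise linked, so all or
none of them are overwritten. Thus the children stay in $S$, and by
Lemma~\ref{lem:repl} so does $H$. As $\varphi(l)$ has $z$ at height $h$, the list
$\varphi(r)$ has $z$ at height $N+1-h$. So that suffix of $r$ is in $Z$, as
claimed.

Choose one occurrence of each of the $m$ distinct elements of $l$. Discard the
visible elements, and the element whose chosen height is $(N+1)/2$, if any. There
remain $m'\geq m-c-1$ elements. For each of them fix a shortest path as above, and
call it its \emph{route}. Routes are nonempty, and no route repeats a link.
Distinct routes share no link, since their contents differ.

The first and the last cell of a route together contain all elements of $l$. So
they are not both cells of one $\rev$-child. Hence each route contains a link of a
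helper child, or links of two distinct $\rev$-children.

\emph{Routes through helpers only.} Let $m_0$ be the number of routes that consist
of helper links only. The links with a given helper label define a strictly
increasing partial function on heights. So if two of these routes had the same
sequence of labels, the one that starts higher would end higher. But a route from
height $h$ ends at height $N+1-h$. Thus the label sequences $w$ of these routes
are distinct nonempty words over at most $L$ letters, and
$\sum_w(2L)^{-|w|}\leq1$. By convexity, their total length is at least
$m_0\log m_0/\log(2L)$.

\emph{Counting.} Let $g$ be the number of routes with at least one helper link,
and let $\Lambda$ be the number of helper links on all routes. Then
$\Lambda\geq g$ and $\Lambda\geq m_0\log m_0/\log(2L)$. So the subtrees of the
helper children have total size at least
\[
\Lambda/L\ \geq\ g/(2L)+\varepsilon\,m_0\log m_0 .
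\]
Let $B_1,\ldots,B_q$ $(q\leq c)$ be the $\rev$-children, and let $m_i$ be the
number of routes with a link of $B_i$. Then $\mu(B_i)\geq m_i$, so the subtree of
$B_i$ has size at least $\varepsilon\,m_i\log m_i$. In the sum $m_0+\cdots+m_q$
each route is counted at least once, and each route without helper links at least
twice. So the sum is at least $2m'-g$. By convexity of $x\log x$, the size of the
tree is at least
\[
\varepsilon\sum_{i=0}^qm_i\log m_i+\frac g{2L}
\ \geq\ \varepsilon f(2m'-g)+\frac g{2L}.
\]
If $g\leq m'/2$, then by (\ref{eq:const}) this is at least
$\varepsilon f(\frac32m')\geq\varepsilon\,m\log m$. Otherwise $g\geq m/4$, and it
is at least
\[
\varepsilon f(m')+\frac m{8L}\ \geq\
\varepsilon\,m\log m-\varepsilon\gamma m+\frac m{8L}\ \geq\ \varepsilon\,m\log m.
\]
In both cases the tree satisfies the bound, a contradiction.
\end{proof}

\begin{thebibliography}{99}

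\bibitem{Apt95} K.~R. Apt. Program verification and Prolog. In E.~B\"orger (ed.),
\emph{Specification and Validation Methods}. Oxford University Press, 1995.

\bibitem{Apt97} K.~R. Apt. \emph{From Logic Programming to Prolog}. Prentice
Hall, 1997.

\bibitem{BT87} J.~A. Bergstra and J.~V. Tucker. Algebraic specifications of
computable and semicomputable data types. \emph{Theoretical Computer Science} 50,
1987.

\bibitem{Cla79} K.~L. Clark. Predicate logic as a computational formalism.
Technical Report 79/59, Imperial College, London, 1979.

\bibitem{Col91} L.~Colson. About primitive recursive algorithms.
\emph{Theoretical Computer Science} 83, 1991.

\bibitem{Dra16} W.~Drabent. Correctness and completeness of logic programs.
\emph{ACM Transactions on Computational Logic} 17(3), 2016. Section numbers refer
to arXiv:1412.8739.

\bibitem{Dra18} W.~Drabent. Logic + control: On program construction and
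verification. \emph{Theory and Practice of Logic Programming} 18(1), 2018.
arXiv:1110.4978.

\bibitem{DM05} W.~Drabent and M.~Mi{\l}kowska. Proving correctness and
completeness of normal programs -- a declarative approach. \emph{Theory and
Practice of Logic Programming} 5(6), 2005. arXiv:cs/0501043.

\bibitem{Hen65} F.~C. Hennie. One-tape, off-line Turing machine computations.
\emph{Information and Control} 8, 1965.

\bibitem{Kle52} S.~C. Kleene. Finite axiomatizability of theories in the predicate
calculus using additional predicate symbols. \emph{Memoirs of the American
Mathematical Society} 10, 1952.

\bibitem{Man74} Z.~Manna. \emph{Mathematical Theory of Computation}. McGraw-Hill,
1974.

\bibitem{Nai96} L.~Naish. A declarative view of modes. In \emph{Joint
International Conference and Symposium on Logic Programming}. MIT Press, 1996.

\bibitem{Pip97} N.~Pippenger. Pure versus impure Lisp. \emph{ACM Transactions on
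Programming Languages and Systems} 19(2), 1997.

\bibitem{Sha84} E.~Y. Shapiro. Alternation and the computational complexity of
logic programs. \emph{Journal of Logic Programming} 1(1), 1984.

\bibitem{Sta95} I.~Stahl. The appropriateness of predicate invention as bias shift
operation in ILP. \emph{Machine Learning} 20, 1995.

\bibitem{SS94} L.~Sterling and E.~Shapiro. \emph{The Art of Prolog}, 2nd edition.
MIT Press, 1994.

\bibitem{Tar72} R.~E. Tarjan. Sorting using networks of queues and stacks.
\emph{Journal of the ACM} 19(2), 1972.

\bibitem{TWW82} J.~W. Thatcher, E.~G. Wagner and J.~B. Wright. Data type
specification: Parameterization and the power of specification techniques.
\emph{ACM Transactions on Programming Languages and Systems} 4(4), 1982.

\end{thebibliography}

\end{document}
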